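\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{problem}{Problem}
\newtheorem{rmrk}{Remark}

\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\Prb}[1]{\mathbb{P}\left[ #1 \right]}
\newcommand{\E}[1]{\mathbb{E}\left[ #1 \right]}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}

\title{On the Limits of Restarting SGD:\\ How Much Stalling Can Triggering Events Remove?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stochastic Gradient Descent (SGD) with learning rate $c/k$ stalls when the risk has little curvature: its error decays like $n^{-c\lambda_1}$, where $\lambda_1$ is the smallest eigenvalue of the Hessian. \citet{patel2017} proposed to counter stalling by resetting the learning rate at triggering events chosen by the user. We determine the best rate that any choice of these events can deliver. The optimal error is $n^{-\rho+o(1)}$, where $\rho$ is the largest $r\le 1/2$ with $\sum_i (r-c\lambda_i)_+\le 1$. No restart rule does better, even if it knows the minimizer, and one rule that sees only the iterates attains $\rho$ with no knowledge of the problem. In contrast, restart times that ignore the data never improve the exponent. We also find the optimal exponent under a budget on the number of restarts, and the optimal exponent of the cumulative excess risk. On Patel's perfectly conditioned regression problem in dimension $d$, optimal restarts recover the statistical exponent $1/2$ if and only if $d\le4$; in higher dimensions they exactly double the exponent, from $1/d$ to $2/d$.
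\end{abstract}

\section{Introduction}

Given independent copies $Z_1,Z_2,\ldots$ of an observation $Z$, Stochastic Gradient Descent (SGD) seeks the minimizer $\beta^*\in\R^d$ of a risk $R(\beta)=\E{l(Z,\beta)}$ through the recursion
\begin{equation}\label{eq:sgd}
x_{k+1}=x_k-\alpha_k\dot l(Z_{k+1},x_k),
\end{equation}
where $\dot l$ is the gradient of the loss in $\beta$. The classical learning rate is $\alpha_k\sim c/k$ \citep{robbins1951}. Let $\lambda_1\le\cdots\le\lambda_d$ be the eigenvalues of $\nabla^2R(\beta^*)$. The error after $n$ steps is of order $n^{-1/2}$ when $c\lambda_1>1/2$, but only of order $n^{-c\lambda_1}$ when $c\lambda_1<1/2$ \citep{chung1954,nemirovski2009,chen2020}. In the second case the method converges in theory and yet may appear to have stopped.

\citet{patel2017} studied this phenomenon under the name of stalling, and exhibited it on a regression problem with condition number one. Building on \citet{loshchilov2016}, he proposed to keep the current iterate and send the learning rate back to $\alpha_0$ at a sequence of possibly random triggering events. He proved convergence along the restart times, but gave no rate. This framework suggests a question: \emph{if the learning rate is given, and all that we control is when to restart it, how fast can SGD be made to converge?}

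The known remedies for a mistuned learning rate do not answer this question, because they change something else. Averaging changes the estimator \citep{ruppert1988,polyak1992}. Restart schemes with provable rates select new step sizes in each epoch \citep{hazan2014,carmon2022,elhishi2026}. Data-driven diagnostics decide when to decrease the step size \citep{kesten1958,pflug1983,pesme2020}. A pure restart instead replays the same large initial steps, and so injects a fixed amount of noise however accurate the iterate was. To our knowledge, it was not known whether such restarts can improve the exponent of convergence at all, nor was any limit known on how much they could improve it.

In this work, we answer the question at the level of exponents for smooth, strongly convex risks with bounded, non-degenerate noise. In particular,
\begin{enumerate}
\item in Section~\ref{sec:stalling}, we show that a single run of SGD achieves error $n^{-r}$, for $r<1/2$, with probability $n^{-h(r)+o(1)}$, where $h(r)=\sum_i(r-c\lambda_i)_+$. Exponents of this form were conjectured by \citet{mikami1995} for the exit of a diffusion from an unstable equilibrium, and established by \citet{bakhtin2021} for smoothly linearizable repelling equilibria with simple real eigenvalues. Our setting has possibly discrete noise, repeated eigenvalues and only a continuous Hessian, and we use a different argument.
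\item in Section~\ref{sec:restarting}, we prove that the optimal exponent with $O(n^\kappa)$ restarts is the largest $r\le1/2$ with $h(r)\le\kappa$, and we state an algorithm that attains it. The algorithm abandons unpromising runs early, an idea familiar from Las Vegas algorithms \citep{luby1993}, successive halving \citep{jamieson2016} and stochastic resetting \citep{evans2020}. We also prove that the optimal cumulative excess risk is $n^{1-2r+o(1)}$, where $h(r)+2r=1$.
\item in Section~\ref{sec:examples}, we evaluate these exponents on the regression problem of \citet{patel2017} and on problems with few flat directions.
\end{enumerate}
Section~\ref{sec:conclusions} concludes. All proofs are in the appendix.

\section{Stalling}\label{sec:stalling}

In Subsection~\ref{sub:problems}, we define the problems under study. In Subsection~\ref{sub:lucky}, we compute the probability that a run of SGD avoids stalling by chance.

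\subsection{Problem Definitions}\label{sub:problems}

All of our results concern the following problem.

\begin{problem}[General Problem]\label{prob:general}
Estimate $\beta^*$ from $Z_1,Z_2,\ldots$ under these conditions.
\begin{enumerate}
\item $R$ is twice continuously differentiable, $\sigma I\preceq\nabla^2R\preceq LI$ for some $\sigma>0$, and $g(\beta):=\nabla R(\beta)=\mathbb{E}[\dot l(Z,\beta)]$.
\item $\alpha_k>0$ for all $k\ge0$, and $k^p\alpha_k\to c$ for some $c>0$ and $p\in(0,1]$.
\item There is a compact set $\Theta$, containing $\beta^*$ and the initial point, such that $\beta-\alpha_k\dot l(Z,\beta)\in\Theta$ almost surely for each $\beta\in\Theta$ and $k\ge0$.
\item The covariance matrix $\Sigma(\beta)$ of $\dot l(Z,\beta)$ is continuous and positive definite on $\Theta$.
\end{enumerate}
\end{problem}

The third condition keeps the iterates bounded however often we restart. It holds for a large ball around $\beta^*$ if $\dot l-g$ is uniformly bounded and $\alpha_k\le1/L$ for all $k$. The noise need not have a density, so $Z$ may be drawn from a finite data set.

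The motivating special case is the ideal problem of \citet{patel2017}.

\begin{problem}[Ideal Problem]\label{prob:ideal}
Let $X$ be uniformly distributed on an orthonormal basis of $\R^d$, and let $Y=\langle X,\beta^*\rangle+\epsilon$, where $\epsilon$ is independent of $X$, bounded and centered, with positive variance. Take $Z=(X,Y)$, $l(Z,\beta)=\frac12(Y-\langle X,\beta\rangle)^2$ and $\alpha_k=(k+1)^{-p}$.
\end{problem}

Here $c=1$, $\nabla^2R=I/d$ and $\Sigma(\beta)\succeq\E{\epsilon^2}I/d$. Each step replaces one coordinate of the error by a convex combination of that coordinate and $\epsilon$, so a large cube serves as $\Theta$.

\subsection{The Probability of Not Stalling}\label{sub:lucky}

Let $p=1$ and $a_i=c\lambda_i$. Define
\begin{equation}\label{eq:h}
h(r)=\sum_{i=1}^d(r-a_i)_+ .
\end{equation}
The following heuristic explains this function. If $a_i<1/2$, the error along the $i$th eigenvector behaves like $n^{-a_i}$ times a random coefficient created by the noise. For that error to be below $n^{-r}$, the coefficient must be below $n^{-(r-a_i)}$, which should have probability about $n^{-(r-a_i)_+}$. The next result makes this rigorous.

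\begin{theorem}\label{thm:lucky}
Let $p=1$, $r\in(0,1/2)$ and $\varepsilon>0$. There is a constant $C$ such that, for every $x_0\in\Theta$ and $n\ge1$, the iterates \eqref{eq:sgd} satisfy
\begin{align}
\Prb{\norm{x_k-\beta^*}\le n^{-r}}&\le Cn^{-h(r)+\varepsilon}\qquad\text{whenever }n^{2r}\le k\le n,\label{eq:upper}\\
\Prb{\norm{x_k-\beta^*}\le Ck^{-r}\text{ for all }1\le k\le n}&\ge C^{-1}n^{-h(r)-\varepsilon}.\label{eq:lower}
\end{align}
\end{theorem}

Both bounds hold for every initial point, including $x_0=\beta^*$. Thus a good starting point does not change the exponent. On the other hand, fast runs are only polynomially rare, and restarts can be used to search for one.

\section{Restarting}\label{sec:restarting}

In Subsection~\ref{sub:limits}, we define restart rules and bound what they can achieve. In Subsection~\ref{sub:algorithm}, we state a rule that meets this bound. In Subsection~\ref{sub:regret}, we account for the risk incurred by all of the iterates.

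\subsection{Limits of Restart Rules}\label{sub:limits}

Let $\{\G_n\}$ be any filtration such that $Z_n$ is $\G_n$-measurable and $Z_{n+1}$ is independent of $\G_n$. A \emph{restart rule} is a sequence of stopping times $0=S_0,S_1,S_2,\ldots$, strictly increasing as long as they are finite. Restarted SGD is
\begin{equation}\label{eq:restarted}
\theta_{n+1}=\theta_n-\alpha_{n-S_j}\dot l(Z_{n+1},\theta_n),\qquad S_j\le n<S_{j+1}.
\end{equation}
The steps between $S_j$ and $S_{j+1}$ form \emph{run} $j$, and the \emph{age} of a run is the number of steps that it has taken. We write $N_n=\#\{j:S_j<n\}$ for the number of runs begun before time $n$. A rule may be randomized, and it may depend on $\beta^*$ and on every other feature of the problem. We call it \emph{blind} if $\{S_j\}$ is independent of $\{Z_n\}$.

For $\kappa\in[0,1]$, define
\begin{equation}\label{eq:rho}
\rho(\kappa)=\max\left\{r\le\tfrac12:h(r)\le\kappa\right\}
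=\min\left\{\frac12,\ \min_{1\le m\le d}\frac{\kappa+a_1+\cdots+a_m}{m}\right\}.
\end{equation}
In particular, $\rho(0)=\min\{1/2,a_1\}$ is the exponent of SGD without restarts.

\begin{theorem}\label{thm:converse}
Consider any restart rule, and suppose that one of the following holds:
\begin{enumerate}
\item[(a)] $p=1$, $\E{N_n}=O(n^\kappa)$ for some $\kappa\in[0,1]$, and $r>\rho(\kappa)$;
\item[(b)] $p=1$, the rule is blind, and $r>\rho(0)$;
\item[(c)] $p<1$ and $r>p/2$.
\end{enumerate}
Then $\limsup_{n}\Prb{\norm{\theta_n-\beta^*}\le n^{-r}}<1$. Moreover, this probability tends to $0$ along every deterministic subsequence on which $\theta_n\to\beta^*$ in probability.
\end{theorem}

Since $N_n\le n$, case (a) with $\kappa=1$ covers every rule. Case (b) shows that deterministic triggering events, such as those in the neural network experiments of \citet{patel2017}, cannot improve the exponent, even if the error is measured only at the ends of runs. By (a) and the continuity of $\rho$, neither can data-dependent triggers whose periods grow geometrically. For $p<1$, SGD already has exponent $p/2$ \citep{fabian1968}, and case (c) says that no rule improves it. We therefore take $p=1$ from now on.

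\subsection{An Optimal Restart Algorithm}\label{sub:algorithm}

A rule that does not know $\beta^*$ must recognize a fast run from its iterates. Write $x_0,x_1,\ldots$ for the iterates of the current run. We monitor the displacement $\norm{x_k-x_{k/2}}$ when the age $k$ is a power of two. (\citet{pesme2020} also monitor a displacement at geometrically spaced times, in order to decrease a constant step size.) When $p=1$, the drift removes at least a fixed fraction of the error between ages $k/2$ and $k$. Up to noise of order $k^{-1/2}$, a small displacement therefore certifies a small error. Accordingly, we restart when the iterates move \emph{too much}.

The only input of the algorithm is the budget $\kappa\in(0,1]$. For $q\ge2$, draw $T_q$ uniformly from $\{2^q,\ldots,3\cdot2^{q-1}-1\}$, independently of everything else, and set $\underline k_q=q\,2^{(1-\kappa)q}$. At time $T_q$, restart and carry out the following \emph{search}.
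\begin{enumerate}
\item List the integer pairs $(b,i)$ with $1\le b\le i/2$ and $\underline k_q\le2^i\le2^q/q^3$, in an order for which $b$ is non-increasing. These are the \emph{stages}.
\item In stage $(b,i)$, test the current run whenever its age $k$ is a power of two in $[\underline k_q,2^i]$. If
\[
\norm{x_k-x_{k/2}}>k^{-b/i},
\]
restart. If at this moment the stage has used at least $2^q/q^3$ observations, also move to the next stage.
\item End the search when a run in some stage $(b,i)$ passes its test at age $2^i$, in which case we call the run \emph{accepted}, or when no stage remains.
\end{enumerate}
There are no restarts between the end of the search and $T_{q+1}$.

Stage $(b,i)$ aims at accuracy $2^{-b}$. Ambitious targets are tried first, which removes any need to know the spectrum. The times $T_q$ are random so that a given $n$ is unlikely to fall inside a search.

\begin{theorem}\label{thm:search}
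Let $p=1$ and $\kappa\in(0,1]$. The rule above satisfies $N_n=O(n^\kappa)$ and $S_{j+1}-S_j\to\infty$, and
\[
\frac{\log\norm{\theta_n-\beta^*}}{\log n}\longrightarrow-\rho(\kappa)\quad\text{in probability.}
\]
Moreover, there is a random set $\mathcal W\subset\mathbb N$ of density zero such that, almost surely, for each $r<\rho(\kappa)$ we have $\norm{\theta_n-\beta^*}\le n^{-r}$ for all large $n\notin\mathcal W$.
\end{theorem}

Theorems~\ref{thm:converse} and~\ref{thm:search} together answer our question.

\begin{cor}\label{cor:main}
Let $p=1$. The supremum of the $r$ for which some restart rule gives $n^r\norm{\theta_n-\beta^*}\to0$ in probability is $\rho(1)$. It equals $1/2$ if and only if
\begin{equation}\label{eq:criterion}
\sum_{i=1}^d\left(\tfrac12-c\lambda_i\right)_+\le1 .
\end{equation}
\end{cor}

\begin{rmrk}
The restart strategy of \citet{patel2017} asks that the times between triggering events diverge, and our rule complies. His convergence theorem further assumes that these times increase strictly and are independent of the errors, the latter in order to exclude knowledge of $\beta^*$. We impose neither condition, although our rule uses no such knowledge. Strictly increasing periods force $N_n=O(\sqrt n)$, so by Theorem~\ref{thm:converse} they cannot exceed the exponent $\rho(1/2)$.
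\end{rmrk}

\subsection{Cumulative Excess Risk}\label{sub:regret}

Convergence in probability ignores the poor iterates that follow each restart. If every iterate is used for prediction, a more suitable criterion is
\[
\mathcal R_n=\sum_{t=1}^n\left(\E{R(\theta_t)}-R(\beta^*)\right).
\]
Suppose that SGD stalls, that is, $a_1<1/2$. By Theorem~\ref{thm:converse}, every blind rule has $\mathcal R_n\ge n^{1-2a_1-o(1)}$. Let $\bar\rho$ be the solution of $h(r)+2r=1$. Then
\[
\bar\rho=\min_{1\le m\le d}\frac{1+a_1+\cdots+a_m}{m+2}\qquad\text{and}\qquad a_1<\bar\rho<\tfrac12 .
\]
For this criterion a simpler rule is optimal. The \emph{threshold rule} with parameter $r$ restarts run $j$ at the first age $k\in\{2,4,8,\ldots\}$ such that $k\ge\log(j+1)$ and $\norm{x_k-x_{k/2}}>k^{-r}$.

\begin{theorem}\label{thm:regret}
Let $p=1$ and $a_1<1/2$. Every restart rule satisfies $\mathcal R_n\ge n^{1-2\bar\rho-o(1)}$. The threshold rule with parameter $r\in(0,1/2)$ satisfies
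\[
\mathcal R_n\le n^{\max\{h(r),\,1-2r\}+o(1)}.
\]
In particular, the choice $r=\bar\rho$ gives $\mathcal R_n=n^{1-2\bar\rho+o(1)}$.
\end{theorem}

Thus, for the cumulative risk, restarts always give a polynomial improvement on a stalled SGD, but never reach the value $n^{o(1)}$ of a well-tuned learning rate. Unlike the search, the threshold rule needs the spectrum in order to be tuned optimally.

\section{Examples}\label{sec:examples}

For Problem~\ref{prob:ideal} with $p=1$, every $a_i$ equals $1/d$. Hence
\[
\rho(\kappa)=\min\left\{\frac12,\frac{1+\kappa}{d}\right\},\qquad\text{and}\qquad\bar\rho=\frac{2}{d+2}\quad\text{for }d\ge3 .
\]
Table~\ref{tab:ideal} lists some values. There is no stalling for $d\le2$. For $d=3$ and $d=4$, SGD stalls and restarts restore the exponent $1/2$. For $d\ge5$, the best restarts double the exponent and still fall short of $1/2$. In the case $d=100$ simulated by \citet{patel2017}, no choice of triggering events makes the learning rate $1/(k+1)$ converge faster than $n^{-1/50+o(1)}$.

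\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{@{}lccccc@{}}\toprule
 & $d=3$ & $d=4$ & $d=5$ & $d=10$ & $d=100$\\ \midrule
No restarts, or best blind rule: $\rho(0)$ & $1/3$ & $1/4$ & $1/5$ & $1/10$ & $1/100$\\
Best rule for cumulative risk: $\bar\rho$ & $2/5$ & $1/3$ & $2/7$ & $1/6$ & $1/51$\\
Best rule in probability: $\rho(1)$ & $1/2$ & $1/2$ & $2/5$ & $1/5$ & $1/50$\\ \bottomrule
\end{tabular}
\caption{Optimal exponents for Problem~\ref{prob:ideal} with $\alpha_k=1/(k+1)$.}
\label{tab:ideal}
\end{table}

The gain can be much larger for a badly conditioned problem. If at most two of the numbers $c\lambda_i$ are below $1/2$, then \eqref{eq:criterion} holds however small these two are. Restarts then raise an arbitrarily small exponent to $1/2$. So the smallest eigenvalue decides whether SGD stalls, while the total shortfall in curvature decides whether restarting can repair it.

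\section{Conclusions}\label{sec:conclusions}

We determined the optimal exponent of restarted SGD for every polynomial restart budget, and the optimal exponent of its cumulative excess risk. Restarts improve the exponent only for learning rates of order $1/k$ among those considered here, and only when they are both data-dependent and polynomially many. The improvement comes from selecting among runs.

Our results are asymptotic in a fixed dimension and leave factors $n^{o(1)}$ undetermined. They measure what restarting alone can do, and are not a recommendation to prefer it to averaging. Two questions remain open: whether an error of exact order $n^{-1/2}$ is attainable when \eqref{eq:criterion} is strict, and what the optimal exponent is when the periods must increase.

\appendix
\section{Proofs}

We choose coordinates so that $\beta^*=0$ and $H=\nabla^2R(0)$ is diagonal, and we set $A=cH=\mathrm{diag}(a_1,\ldots,a_d)$. The letter $C$ denotes constants that may change from line to line. They never depend on time, on the initial point in $\Theta$, or on the restart rule.

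A \emph{free run} is a solution of \eqref{eq:sgd}, with natural filtration $\{\F_k\}$. We write it as $x_{k+1}=x_k-\alpha_kg(x_k)+\alpha_k\xi_{k+1}$. By conditions 3 and 4 of Problem~\ref{prob:general}, there are $B,\nu>0$ such that, given $\F_k$, the noise $\xi_{k+1}$ is centered, has norm at most $B$, and has covariance at least $\nu I$. For an $\F_k$-measurable unit vector $e$, the positive part of $\langle e,\xi_{k+1}\rangle$ then has conditional mean at least $\nu/(2B)$. Therefore
\begin{equation}\label{eq:push}
\Prb{\langle e,\xi_{k+1}\rangle\ge b_0\mid\F_k}\ge\pi_0,\qquad\text{where }b_0=\frac{\nu}{4B},\quad\pi_0=\frac{\nu}{4B^2}.
\end{equation}
The same facts hold for \eqref{eq:restarted}, given $\G_n$. We take $p=1$ except in Subsection~\ref{app:converse}.

\subsection{Estimates for a Free Run}

Fix $k_*\ge1$ such that $c/(2k)\le\alpha_k\le1/L$ for $k\ge k_*$. Let $\Phi_{k,i}$ be the noiseless evolution from age $k$ to age $i$, that is, the composition of the maps $x\mapsto x-\alpha_jg(x)$ for $k\le j<i$. For $i\ge k\ge k_*$,
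\begin{equation}\label{eq:contract}
\norm{\Phi_{k,i}(x)}\le\norm{x}\prod_{j=k}^{i-1}(1-\sigma\alpha_j)\le(k/i)^{c\sigma/2}\norm{x}.
\end{equation}
Define
\[
\Delta_{k,k'}=\sqrt k\max_{k\le i\le k'}\norm{x_i-\Phi_{k,i}(x_k)}\qquad\text{and}\qquad\Delta_k=\sup_{k'\ge k}\Delta_{k,k'}.
\]

\begin{lemma}\label{lem:tail}
There is a $C_0$ such that $\Prb{\Delta_k>t\mid\F_k}\le C_0e^{-t/2}$ for all $k\ge k_*$ and $t\ge0$.
\end{lemma}

\begin{proof}
Let $w_i=x_i-\Phi_{k,i}(x_k)$. Then $w_k=0$ and
\begin{equation}\label{eq:w}
w_{i+1}=(I-\alpha_iH_i)w_i+\alpha_i\xi_{i+1},
\end{equation}
where $H_i$ is the average of $\nabla^2R$ over the segment from $\Phi_{k,i}(x_k)$ to $x_i$. The matrix $I-\alpha_iH_i$ is $\F_i$-measurable and has norm at most one. Let $f(w)$ be the average of $\exp(\sqrt k\langle e,w\rangle)$ over unit vectors $e$. It is an increasing function of $\norm w$, and $f(w)\ge C^{-1}\exp(\sqrt k\norm w/2)$. Hoeffding's lemma gives $\E{f(w_{i+1})\mid\F_i}\le f(w_i)\exp(k\alpha_i^2B^2/2)$. Since $k\sum_{i\ge k}\alpha_i^2$ is bounded, the maximal inequality for non-negative supermartingales gives the claim.
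\end{proof}

We record two consequences of \eqref{eq:contract}. First, $\sup_{i\ge k}\norm{x_i}\le Ck^{-c\sigma/4}+k^{-1/4}\Delta_{\lceil\sqrt k\rceil}$ for large $k$. So, for each $\eta>0$ and all large $k$,
\begin{equation}\label{eq:localize}
\Prb{\sup_{i\ge k}\norm{x_i}>\eta}\le C_0\exp(-\eta k^{1/4}/4).
\end{equation}
Second, for even $k\ge2k_*$ we have $\norm{x_{k/2}}\le\norm{x_k-x_{k/2}}+2^{-c\sigma/2}\norm{x_{k/2}}+\sqrt{2/k}\,\Delta_{k/2}$. Solving for $\norm{x_{k/2}}$ and using \eqref{eq:contract} again,
\begin{equation}\label{eq:certificate}
\sup_{i\ge k}\norm{x_i}\le C\left(\norm{x_k-x_{k/2}}+k^{-1/2}\Delta_{k/2}\right).
\end{equation}

\begin{lemma}\label{lem:steer}
For every sufficiently large $k$, $\inf_{x_0\in\Theta}\Prb{\norm{x_k}\le k^{-1/2}/4}>0$.
\end{lemma}

\begin{proof}
Let $i\ge k_*$ and $\bar x=x_i-\alpha_ig(x_i)$, so that $\norm{\bar x}\le\norm{x_i}$. By \eqref{eq:push}, with conditional probability at least $\pi_0$,
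\[
\norm{x_{i+1}}^2\le\norm{\bar x}^2-2b_0\alpha_i\norm{\bar x}+\alpha_i^2B^2 .
\]
If $\norm{\bar x}\ge\alpha_iB^2/b_0$, this gives $\norm{x_{i+1}}\le\norm{\bar x}-b_0\alpha_i/2$. Otherwise $\norm{x_{i+1}}\le C\alpha_i$. Hence, with probability at least $\pi_0^k$,
\[
\norm{x_k}\le\max\left\{C-\frac{b_0}2\sum_{i=k_*}^{k-1}\alpha_i,\ \max_{k_*\le j<k}\Big(C\alpha_j-\frac{b_0}2\sum_{i=j+1}^{k-1}\alpha_i\Big)\right\}.
\]
Let $k\to\infty$. The first term and the terms with $j\le\sqrt k$ become negative because the sums diverge. The terms with $\sqrt k<j\le k/2$ become negative because $\alpha_j\to0$ while the sums are at least $c\log2-o(1)$. The remaining terms are at most $C/k$.
\end{proof}

We will cut a run into blocks over which the age grows by a factor $M$. For real $M\ge2$ and $s\ge k_*$, write
\begin{equation}\label{eq:block}
k=\lceil s\rceil,\quad k_+=\lceil Ms\rceil,\quad\Psi=\Phi_{k,k_+},\quad\Delta=\Delta_{k,k_+},\quad W=\sqrt s\,(x_{k_+}-\Psi(x_k)).
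\end{equation}
Note that $\norm W\le\Delta$.

\begin{lemma}\label{lem:clt}
Fix $M$, and let $s\to\infty$ and $x\to0$. Then the Jacobian of $\Psi$ at $x$ tends to $M^{-A}$. If also $x\in\Theta$, the law of $M^AW$ given $x_k=x$ tends weakly to the centered Gaussian law with covariance $c^2\int_1^Mt^{A-I}\Sigma(0)t^{A-I}\,dt$.
\end{lemma}

\begin{proof}
The sums $\sum_{i=k}^{k_+-1}\alpha_i$ are bounded, and $\prod_{j=i}^{k_+-1}(I-\alpha_jH)=(i/k_+)^A+o(1)$ uniformly in $k\le i\le k_+$. The Jacobian is the product of the contractions $I-\alpha_i\nabla^2R(\Phi_{k,i}(x))$, and by \eqref{eq:contract} these differ from $I-\alpha_iH$ by $o(\alpha_i)$, uniformly in $i$. This proves the first claim.

By Lemma~\ref{lem:tail}, $\sqrt s\max_i\norm{w_i}$ is bounded in probability. Thus $\max_i\norm{H_i-H}$ and $\max_i\norm{\Sigma(x_i)-\Sigma(0)}$ tend to $0$ in probability, and \eqref{eq:w} gives
\[
W=\sqrt s\sum_{i=k}^{k_+-1}\alpha_i\prod_{j=i+1}^{k_+-1}(I-\alpha_jH)\,\xi_{i+1}+o_{\mathbb P}(1).
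\]
The summands are martingale differences bounded by $O(s^{-1/2})$. The sum of their conditional covariances tends in probability to the constant matrix $c^2\int_1^Mt^{-2}(t/M)^A\Sigma(0)(t/M)^A\,dt$. By the martingale central limit theorem \citep[Corollary 3.1]{hall1980}, these two properties imply that the sum is asymptotically Gaussian with that covariance.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lucky}}

Fix $r\in(0,1/2)$ and let $m=\#\{i:a_i<r\}$, so that $a_m<r\le a_{m+1}$. Split $x=(u,v)\in\R^m\times\R^{d-m}$, and use the subscripts $u$ and $v$ for the corresponding parts of other vectors and of $A$. Set
\[
\chi=\sum_{i=1}^m\left(\tfrac12-a_i\right),\qquad Q=d+\frac{\chi}{1/2-a_m},\qquad V(y)=(1+\norm y)^{-Q}\quad(y\in\R^m).
\]
Then $V$ is integrable and $h(r)=\chi-m(1/2-r)$. If $m=0$ or $m=d$, the absent part of a vector is read as zero, and conditions involving the absent eigenvalue are dropped. If $m=0$, we take $V=1$.

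Because the dynamics are non-linear, we measure the slow coordinates $u$ relative to a graph over the fast coordinates $v$. The graphs are built by Hadamard's graph transform \citep[see][Section 6.2]{katok1995}. The important point in the next lemma is that $C_*$ does not depend on $M$.

\begin{lemma}\label{lem:block}
There is a $C_*\ge1$ such that, for every large $M$, there are $D\ge1$, $\vartheta\in(0,1]$, $\eta>0$ and $s_*\ge k_*$ with the following property. Let $s\ge s_*$, adopt the notation \eqref{eq:block}, and let $\phi_+:\R^{d-m}\to\R^m$ be $\vartheta$-Lipschitz. Then there is a $\vartheta$-Lipschitz $\phi$, with $\norm{\phi(0)}\le2M^{a_m}\norm{\phi_+(0)}$, such that the vectors
\[
y=\sqrt s\,(u_k-\phi(v_k))\qquad\text{and}\qquad y_+=\sqrt{Ms}\,(u_{k_+}-\phi_+(v_{k_+}))
\]
satisfy the following on the event $\{\norm{x_k}\le\eta\}$:
\begin{enumerate}
\item[(a)] $\E{V(y_+)\mid\F_k}\le C_*M^{-\chi}V(y)$;
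\item[(b)] if $\norm y\le1$, then $\Prb{\norm{y_+}\le1,\ \Delta\le D\mid\F_k}\ge C_*^{-1}M^{-\chi}$;
\item[(c)] $\norm{v_{k_+}}\le M^{-a_{m+1}}\norm{v_k}+M^{-1}\norm{x_k}+s^{-1/2}\Delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take $M\ge2$ with $M^{a_m-a_{m+1}}\le1/4$. We will choose $D$, then $\vartheta$, and finally $\eta$ and $s_*$.

\emph{Step 1: the graph.} Let $\omega(x)=\Psi(x)-M^{-A}x$ for $\norm x\le\eta$, so that $\omega(0)=0$. By Lemma~\ref{lem:clt}, for any $\vartheta$ we can take $\eta$ small and $s_*$ large so that $\omega$ is $\vartheta/(8M)$-Lipschitz. This gives (c). If $m=0$, then (a) is trivial and (b) follows from Lemma~\ref{lem:tail} with $C_*=2$, so assume $m\ge1$.

Extend $\omega$ to $\R^d$ by composing it with the projection onto the ball of radius $\eta$, which preserves its Lipschitz constant. Define
\[
\psi(u,v)=M^{A_u}\left[\phi_+\big(M^{-A_v}v+\omega_v(u,v)\big)-\omega_u(u,v)\right].
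\]
Then
\[
\norm{\psi(x)-\psi(\tilde x)}\le M^{a_m}\Big(\vartheta M^{-a_{m+1}}\norm{v-\tilde v}+\frac{\vartheta}{4M}\norm{x-\tilde x}\Big)\le\frac12\norm{u-\tilde u}+\frac\vartheta2\norm{v-\tilde v}.
\]
So $u\mapsto\psi(u,v)$ has a unique fixed point $\phi(v)$, and $\phi$ is $\vartheta$-Lipschitz. Put $F(x)=u-\phi(v)$ and $F_+(x)=u-\phi_+(v)$. For $\norm x\le\eta$ we have $M^{A_u}F_+(\Psi(x))=u-\psi(u,v)$, and therefore
\begin{equation}\label{eq:graph}
\norm{M^{A_u}F_+(\Psi(x))-F(x)}=\norm{\psi(\phi(v),v)-\psi(u,v)}\le\tfrac12\norm{F(x)}.
\end{equation}
At $x=0$, this gives the bound on $\norm{\phi(0)}$.

Let $\Lambda=\sqrt M\,M^{-A_u}$, so that $\det\Lambda=M^\chi$, and let $\bar y=\sqrt s\,M^{A_u}F_+(\Psi(x_k))$, which is $\F_k$-measurable. Since $x_{k_+}=\Psi(x_k)+W/\sqrt s$ and $\phi_+$ is $\vartheta$-Lipschitz, we can write
\begin{equation}\label{eq:onestep}
y_+=\Lambda(\bar y+\bar G),\qquad\norm{\bar G-M^{A_u}W_u}\le\vartheta\sqrt M\Delta,\qquad\norm{\bar G}\le2\sqrt M\Delta .
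\end{equation}
By \eqref{eq:graph}, $\norm{\bar y-y}\le\norm y/2$. In particular $V(\bar y)\le2^QV(y)$, and $\norm y\le1$ implies $\norm{\bar y}\le3/2$.

\emph{Step 2: Gaussian noise.} Let $G$ have the limit law of $M^{A_u}W_u$ given by Lemma~\ref{lem:clt}. Its covariance increases with $M$ and is positive definite for $M=2$. It stays bounded as $M\to\infty$, because $a_m<1/2$. Hence the density of $G$ is at most $C\exp(-\norm z^2/C)$ everywhere and at least $1/C$ on $\{\norm z\le2\}$, with $C$ independent of $M$.

If $\norm{\bar y}\ge1$ and $\norm z\le\norm{\bar y}/2$, then $\norm{\Lambda(\bar y+z)}\ge M^{1/2-a_m}(1+\norm{\bar y})/4$, and so
\begin{equation}\label{eq:far}
V(\Lambda(\bar y+z))\le4^QM^{-\chi}V(\bar y).
\end{equation}
Also, $\int V(\Lambda(\bar y+z))\,dz=M^{-\chi}\int V$. We use \eqref{eq:far} where it applies. Everywhere else the density of $G$ is at most $CV(\bar y)$, and we use this integral. Next, for $\norm{\bar y}\le3/2$, the set $\{z:\norm{\Lambda(\bar y+z)}\le1/2\}$ lies in $\{\norm z\le2\}$ and has volume proportional to $M^{-\chi}$. We obtain a $C_1$, independent of $M$, such that for each fixed $\bar y$,
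\begin{equation}\label{eq:gauss}
\begin{aligned}
\E{V(\Lambda(\bar y+G))}&\le C_1M^{-\chi}V(\bar y),\\
\Prb{\norm{\Lambda(\bar y+G)}\le\tfrac12}&\ge C_1^{-1}M^{-\chi}\qquad\text{if }\norm{\bar y}\le\tfrac32 .
\end{aligned}
\end{equation}

\emph{Step 3: the actual noise.} Choose $D\ge2$ so that
\[
C_0e^{-D/2}\le\frac{M^{-\chi}}{4C_1}\qquad\text{and}\qquad C_0e^{-t/(8\sqrt M)}\le M^{-\chi}(1+t)^{-Q}\quad\text{for all }t\ge D .
\]
If $\norm{\bar y}\ge D$, then \eqref{eq:onestep} and Lemma~\ref{lem:tail} give $\Prb{\norm{\bar G}>\norm{\bar y}/2\mid\F_k}\le M^{-\chi}V(\bar y)$. With \eqref{eq:far}, we get $\E{V(y_+)\mid\F_k}\le(4^Q+1)M^{-\chi}V(\bar y)$.

Now let $\norm{\bar y}\le D$, and consider the functions
\[
z\mapsto V(\Lambda(\bar y+z))\qquad\text{and}\qquad z\mapsto\min\{1,(2-2\norm{\Lambda(\bar y+z)})_+\}.
\]
Both are bounded by one and $(Q+2)\sqrt M$-Lipschitz. Weak convergence is uniform over such functions. So, by Lemmas~\ref{lem:tail} and~\ref{lem:clt} and by \eqref{eq:onestep}, we can take $\vartheta$ small, and then $\eta$ small and $s_*$ large, so that their conditional expectations at $\bar G$ differ from their expectations at $G$ by at most
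\[
M^{-\chi}\min\{(1+D)^{-Q},\,1/(4C_1)\}.
\]
These choices do not depend on $\phi_+$. By \eqref{eq:gauss}, the first function gives $\E{V(y_+)\mid\F_k}\le(C_1+1)M^{-\chi}V(\bar y)$, which completes (a). If $\norm y\le1$, the second gives $\Prb{\norm{y_+}\le1\mid\F_k}\ge3M^{-\chi}/(4C_1)$. Subtracting $\Prb{\Delta>D\mid\F_k}\le M^{-\chi}/(4C_1)$ proves (b).
\end{proof}

Both parts of the theorem use the same construction. Given integers $n$ and $J$ with $nM^{-J}\ge s_*$, and a target $z\in\R^m$, put
\[
s_j=nM^{j-J},\qquad k_j=\lceil s_j\rceil\qquad(0\le j\le J).
\]
Let $\phi_J\equiv z$, obtain $\phi_j$ from $\phi_{j+1}$ by Lemma~\ref{lem:block} with $s=s_j$, and set $y_j=\sqrt{s_j}\,(u_{k_j}-\phi_j(v_{k_j}))$. Then $y_J=\sqrt n\,(u_n-z)$. It suffices to treat large $n$, since bounded $n$ can be absorbed into $C$.

\begin{proof}[Proof of \eqref{eq:upper}]
We may assume $m\ge1$. Fix a small $\varepsilon'>0$, take a large $M$ with $C_*\le M^{\varepsilon'}$, and let $J$ be the largest integer with $nM^{-J}\ge n^{\varepsilon'}$. Iterating Lemma~\ref{lem:block}(a),
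\[
\E{V(y_J);\ \norm{x_{k_j}}\le\eta\text{ for all }j<J}\le(C_*M^{-\chi})^J\le Cn^{-\chi+(1+\chi)\varepsilon'}.
\]
By \eqref{eq:localize}, the excluded event has probability smaller than any power of $n$. Since $V\ge2^{-Q}$ on the unit ball and $\varepsilon'$ is arbitrary,
\[
\sup_z\Prb{\norm{u_n-z}\le n^{-1/2}}\le Cn^{-\chi+\varepsilon}\qquad\text{for all }n\ge1 .
\]
Now let $n^{2r}\le k\le n$. The ball of radius $n^{-r}$ in $\R^m$ is covered by $C(n^{-r}\sqrt k)^m$ balls of radius $k^{-1/2}$. Applying the last bound at age $k$ to each of them,
\[
\Prb{\norm{x_k}\le n^{-r}}\le Cn^{-mr}k^{a_1+\cdots+a_m+\varepsilon}\le Cn^{-h(r)+\varepsilon}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of \eqref{eq:lower}]
Since $h$ is continuous, we may increase $r$ slightly and assume that it is none of the $a_i$. Thus $a_m<r<a_{m+1}$. Take a large $M$ with
\[
C_*\le M^\varepsilon,\qquad4M^{a_m}\le M^r,\qquad M^{-a_{m+1}}+2M^{-1}\le\tfrac12M^{-r}.
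\]
Let $D_1=2M^r(D+2)$. Fix $\bar s\ge s_*$ so large that $(2+2D_1)\bar s^{-r}\le\eta$ and that Lemma~\ref{lem:steer} applies to all $k\ge\bar s$. Choose $J$ so that $s_0\in[\bar s,M\bar s)$, and let $\norm z\le n^{-r}$. By Lemma~\ref{lem:block},
\begin{equation}\label{eq:phi0}
\norm{\phi_j(0)}\le(2M^{a_m})^{J-j}n^{-r}\le2^{j-J}s_j^{-r}.
\end{equation}
Define events $\mathcal E_j\in\F_{k_j}$ by
\[
\mathcal E_0=\{\norm{x_{k_0}}\le k_0^{-1/2}/4\},\qquad\mathcal E_{j+1}=\mathcal E_j\cap\{\norm{y_{j+1}}\le1,\ \Delta_{k_j,k_{j+1}}\le D\}.
\]
On $\mathcal E_0$ we have $\norm{y_0}\le\frac12+2^{-J}\sqrt{M\bar s}\le1$ for large $n$. Thus $\norm{y_j}\le1$ on $\mathcal E_j$ for every $j$, and \eqref{eq:phi0} gives $\norm{x_{k_j}}\le2s_j^{-r}+2\norm{v_{k_j}}$ there.

We claim that $\norm{v_{k_j}}\le D_1s_j^{-r}$ on $\mathcal E_j$, and hence that $\norm{x_{k_j}}\le(2+2D_1)s_j^{-r}\le\eta$. This is clear for $j=0$. If it holds for $j$, then on $\mathcal E_{j+1}$, Lemma~\ref{lem:block}(c) gives
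\[
\norm{v_{k_{j+1}}}\le(M^{-a_{m+1}}+2M^{-1})\norm{v_{k_j}}+(2+D)s_j^{-r}\le D_1s_{j+1}^{-r},
\]
which proves the claim.

On $\mathcal E_J$ we also have $\norm{x_k}\le\norm{x_{k_j}}+Ds_j^{-1/2}$ for $k_j\le k\le k_{j+1}$. As $k_0$ and $\Theta$ are bounded, $\mathcal E_J$ implies that $\norm{x_k}\le Ck^{-r}$ for all $1\le k\le n$, with $C$ independent of $z$ and $n$. By the claim, Lemma~\ref{lem:block}(b) applies in every block. Since $k_0$ ranges over a finite set, Lemma~\ref{lem:steer} gives
\[
\Prb{\mathcal E_J}\ge\Prb{\mathcal E_0}(C_*^{-1}M^{-\chi})^J\ge C^{-1}n^{-\chi-\varepsilon}.
\]
Finally, $\mathcal E_J$ implies $\norm{u_n-z}\le n^{-1/2}$. The ball of radius $n^{-r}$ in $\R^m$ contains at least $C^{-1}n^{m(1/2-r)}$ targets at mutual distance at least $3n^{-1/2}$, and their events $\mathcal E_J$ are disjoint. Summing over these targets proves \eqref{eq:lower}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:converse}}\label{app:converse}

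Here $p\in(0,1]$. For $S_j<n\le S_{j+1}$, let $K_n=n-S_j$ be the age of the run that produced $\theta_n$. It is $\G_{n-1}$-measurable. Theorem~\ref{thm:lucky} will handle old runs. For young runs we need a martingale anti-concentration bound, of the kind studied by \citet{armstrong2016}, which we prove directly.

\begin{lemma}\label{lem:young}
There are $C,\gamma>0$ such that, for every restart rule and all $n\ge1$, $\delta>0$ and $K,K'\ge1$,
\[
\Prb{\norm{\theta_n}\le\delta,\ K\le K_n\le K'}\le C\left((K')^p\delta^2\right)^\gamma+CK^{-p\gamma}.
\]
\end{lemma}

\begin{proof}
By enlarging $C$, we may assume that $K$ is large. It suffices to show, for some $\gamma\in(0,1]$ and all large integers $k\le n/2$, that
\begin{equation}\label{eq:dyadic}
\Prb{\norm{\theta_n}\le\delta,\ 2k\le K_n<4k}\le C(k^p\delta^2+k^{-p})^\gamma,
\end{equation}
since we can then sum over the powers of two in $(K/4,K'/2]$.

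Let $T=\lfloor k^p\rfloor$. On the event in \eqref{eq:dyadic}, $K_{n-T}\in[k,4k)$ and there is no restart at times $n-T,\ldots,n-1$. Condition on $\G_{n-T}$, with $K_{n-T}\in[k,4k)$. Let $\hat x_0=\theta_{n-T},\hat x_1,\ldots,\hat x_T$ be the continuation of the run without restarts. It is enough to bound the conditional probability that $\norm{\hat x_T}\le\delta$.

The step sizes $\hat\alpha_i$ of this continuation are within constant factors of $k^{-p}$, so the products $P_i=\prod_{j<i}(1-L\hat\alpha_j)$ lie in $[1/C,1]$ for $i\le T$. Set $\zeta_i=k^p\hat x_i/P_i$. Since $\norm{g(x)}\le L\norm x$, we have $\zeta_{i+1}=\bar\zeta_i+\tilde\xi$, where $\bar\zeta_i$ is known at step $i$ and $\norm{\bar\zeta_i}\ge\norm{\zeta_i}$. Conditionally on the past, $\tilde\xi$ is centered, $\norm{\tilde\xi}\le B_1$ and $\mathbb E\norm{\tilde\xi}^2\ge\nu_1$, for constants $B_1,\nu_1>0$.

For $s\ge8B_1^2$, we apply the Cauchy--Schwarz inequality, Hoeffding's lemma, and the bound $e^{-t}\le1-t/2$ on $[0,1]$. Conditionally on the past,
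\begin{align*}
\mathbb E\,e^{-\norm{\zeta_{i+1}}^2/s}
&\le e^{-\norm{\bar\zeta_i}^2/s}\left(\mathbb E\,e^{-4\langle\bar\zeta_i,\tilde\xi\rangle/s}\right)^{1/2}\left(\mathbb E\,e^{-2\norm{\tilde\xi}^2/s}\right)^{1/2}\\
&\le\exp\left(-\norm{\bar\zeta_i}^2\Big(\frac1s-\frac{4B_1^2}{s^2}\Big)-\frac{\nu_1}{2s}\right)
\le\exp\left(-\frac{\norm{\zeta_i}^2}{s+8B_1^2}-\frac{\nu_1}{2s}\right).
\end{align*}
Iterating, with $\gamma=\nu_1/(16B_1^2)$,
\[
\mathbb E\,e^{-\norm{\zeta_T}^2/s}\le\exp\Big(-\frac{\nu_1}2\sum_{i=0}^{T-1}\frac1{s+8B_1^2i}\Big)\le\Big(\frac{s}{8B_1^2T}\Big)^\gamma.
\]
Take $s=(k^p\delta/P_T)^2+8B_1^2$. Then $\norm{\hat x_T}\le\delta$ implies $\norm{\zeta_T}^2\le s$, and Markov's inequality gives \eqref{eq:dyadic}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:converse}]
We first show that, in all three cases,
\begin{equation}\label{eq:notyoung}
\limsup_{n\to\infty}\Prb{\norm{\theta_n}\le n^{-r},\ K_n\ge K}\le CK^{-p\gamma}\qquad\text{for every }K\ge1 .
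\end{equation}
If $r>p/2$, this is Lemma~\ref{lem:young} with $K'=n$. Otherwise $p=1$ and $r\le1/2$. Set $\kappa=0$ in case (b), and choose $r'\in(\rho(\kappa),r)$, so that $r'<1/2$ and $h(r')>\kappa$.

If $K_n=k$, then a run begins at time $n-k$, and $\theta_n$ is the $k$th iterate of the free run started there. The event that a run begins at time $n-k$ lies in $\G_{n-k}$. Hence \eqref{eq:upper} gives
\[
\Prb{\norm{\theta_n}\le n^{-r'},\ K_n\ge n^{2r'}}\le Cn^{-h(r')+\varepsilon}\sum_{k=1}^n\Prb{\text{a run begins at }n-k}=C\E{N_n}n^{-h(r')+\varepsilon}.
\]
Adding the bound of Lemma~\ref{lem:young} with $K'=n^{2r'}$, we obtain, for every rule,
\begin{equation}\label{eq:master}
\Prb{\norm{\theta_n}\le n^{-r},\ K_n\ge K}\le C\left(K^{-\gamma}+n^{-2\gamma(r-r')}+\E{N_n}n^{-h(r')+\varepsilon}\right).
\end{equation}
For a blind rule, we condition on $\{S_j\}$. Then $K_n$ is deterministic, only one value of $k$ contributes, and $\E{N_n}$ can be replaced by $1$. Taking $\varepsilon<h(r')-\kappa$ proves \eqref{eq:notyoung}.

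Next, apply \eqref{eq:push} with $e$ in the direction of $\E{\theta_n\mid\G_{n-1}}$, or in any direction if this vector is zero. This shows that $\norm{\theta_n}\ge b_0\alpha_{K_n-1}$ with conditional probability at least $\pi_0$. So, once $n^{-r}<b_0\min_{k<K}\alpha_k$,
\begin{equation}\label{eq:veryyoung}
\Prb{\norm{\theta_n}\le n^{-r},\ K_n<K}\le(1-\pi_0)\Prb{K_n<K}.
\end{equation}
Adding \eqref{eq:notyoung} and letting $K\to\infty$ gives $\limsup_n\Prb{\norm{\theta_n}\le n^{-r}}\le1-\pi_0$. The same use of \eqref{eq:push} gives $\pi_0\Prb{K_n<K}\le\Prb{\norm{\theta_n}\ge b_0\min_{k<K}\alpha_k}$. Thus $\Prb{K_n<K}\to0$ along any subsequence on which $\theta_n\to0$ in probability, and the second claim follows from \eqref{eq:notyoung}.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:search} and~\ref{thm:regret}}

We first restate Theorem~\ref{thm:lucky} in terms of displacements.

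\begin{lemma}\label{lem:tests}
Let $r\in(0,1/2)$ and $\varepsilon>0$. For even $k$, let $\mathcal P_k=\{\norm{x_k-x_{k/2}}\le2k^{-r}\}$. There are $C$ and $K$ such that, for every $x_0\in\Theta$, every even $k\ge2$ and every $n\ge1$,
\begin{enumerate}
\item[(a)] $\Prb{\mathcal P_k}\le Ck^{-h(r)+\varepsilon}$;
\item[(b)] $\E{\sup_{i\ge k}\norm{x_i}^2;\ \mathcal P_k}\le Ck^{-2r-h(r)+\varepsilon}$;
\item[(c)] $\Prb{\norm{x_i-x_{i/2}}\le i^{-r}\text{ for all even }i\in[K,n]}\ge C^{-1}n^{-h(r)-\varepsilon}$.
\end{enumerate}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:tail}, the event $\{\Delta_{k/2}>k^{1/2-r}\}$ has probability smaller than any power of $k$. Outside it, $\mathcal P_k$ and \eqref{eq:certificate} imply $\sup_{i\ge k}\norm{x_i}\le Ck^{-r}$. Now (a) follows from \eqref{eq:upper} with $n=k$ and a slightly smaller $r$. Part (b) follows from (a) and the same observation, because $\Theta$ is bounded. For (c), apply \eqref{eq:lower} with a slightly larger exponent $r'$. On that event $\norm{x_i-x_{i/2}}\le3Ci^{-r'}$, which is at most $i^{-r}$ for large $i$.
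\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:search}]
\emph{Step 1: lengths and counts.} Search $q$ has at most $q^2/4$ stages, and each uses at most $2\cdot2^q/q^3$ observations. So the search takes place within $\mathcal W_q=[T_q,T_q+2^{q-1}/q]$, and it ends at least $2^{q-2}$ steps before $T_{q+1}$. A run ended by a test has length at least $\underline k_q$. It follows that $S_{j+1}-S_j\to\infty$, and that there are at most $1+2^{\kappa q}$ restarts in $[2^q,2^{q+1})$. Hence $N_n=O(n^\kappa)$. The set $\mathcal W=\mathbb N\cap\bigcup_q\mathcal W_q$ has density zero. Since $T_q$ is uniform on $2^{q-1}$ values, $\Prb{n\in\mathcal W}=O(1/\log n)$.

\emph{Step 2: an ambitious stage succeeds.} Fix $0<r<r_2<r_1<\rho(\kappa)$, so that $r_1<1/2$ and $h_1:=h(r_1)<\kappa$. Choose $\mu\in(1-\kappa,1)$ with $\mu r_1>r_2$, and set $i_q=\lfloor\mu q\rfloor$ and $b_q=\lfloor r_1i_q\rfloor$. For large $q$, the pair $(b_q,i_q)$ is a stage of search $q$, we have $b_q\ge r_2q$, and
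\[
k^{-r_1}\le k^{-b_q/i_q}\le2k^{-r_1}\qquad\text{for }1\le k\le2^{i_q}.
\]
Suppose that this stage is reached, and imagine continuing it until a run is accepted, regardless of how many observations this takes. For large $q$, Lemma~\ref{lem:tests}(c) shows that each run is accepted with conditional probability at least $C^{-1}2^{-\mu q(h_1+\varepsilon)}$, given the past. A run reaches its first test within $2\underline k_q$ steps, and it takes $k$ further steps in the stage only if it passes the test at age $k$. By Lemma~\ref{lem:tests}(a), its conditional expected duration in the stage is at most
\[
2\underline k_q+C\sum_{j\le i_q}2^{j(1-h_1+\varepsilon)}\le2\underline k_q+C2^{\mu q(1-h_1+\varepsilon)}.
\]
Whether a run takes place is decided by the time it starts. So the expected time until acceptance is at most this bound multiplied by the expected number of runs, and hence at most
\[
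C\left(q\,2^{(1-\kappa+h_1+\varepsilon)q}+2^{\mu(1+2\varepsilon)q}\right)\le C2^{(1-\varepsilon)q}
\]
if $\varepsilon$ is small. By Markov's inequality, the stage is reached and ends without acceptance with probability at most $Cq^32^{-\varepsilon q}$. By the Borel--Cantelli lemma and the order of the stages, almost surely every sufficiently late search accepts a run in some stage $(b,i)$ with $b\ge r_2q$.

\emph{Step 3: accepted runs are accurate.} For each time $t\le2^{q+1}$, consider the free run started from $\theta_t$ and driven by $Z_{t+1},Z_{t+2},\ldots$. By Lemma~\ref{lem:tail}, outside an event of probability at most $C4^qe^{-3q}$, all of these runs satisfy $\Delta_k\le6q$ for all $k_*\le k\le2^q$. Almost surely, this holds for all large $q$. The accepted run is one of these free runs, and its displacement at age $2^i$ is at most $2^{-b}$. Since $b\le i/2$, \eqref{eq:certificate} shows that all of its later iterates have norm at most
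\[
C(2^{-b}+q\,2^{-i/2})\le Cq\,2^{-r_2q}.
\]
This run lasts until $T_{q+1}<2^{q+2}$. Therefore, almost surely, $\norm{\theta_n}\le n^{-r}$ for all large $n\notin\mathcal W$. Letting $r$ increase to $\rho(\kappa)$ along a sequence proves the almost sure statement.

By Step 1, it follows that $\Prb{\norm{\theta_n}\le n^{-r}}\to1$ for each $r<\rho(\kappa)$. In particular $\theta_n\to0$ in probability, so by Theorem~\ref{thm:converse}(a) the same probability tends to $0$ for each $r>\rho(\kappa)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:regret}]
By strong convexity and smoothness, $\mathcal R_n$ is within constant factors of $U_n=\sum_{t=1}^n\E{\norm{\theta_t}^2}$.

\emph{Lower bound.} If a run begins at time $t$, then $\E{\norm{\theta_{t+1}}^2\mid\G_t}\ge\nu\alpha_0^2$. So $U_n\ge\nu\alpha_0^2\E{N_n}$, and we need only consider those $n$ for which $\E{N_n}\le n^{1-2\bar\rho}$. Fix $\bar\rho<r'<r<1/2$. Since $\bar\rho>a_1$, we have $h(r')>h(\bar\rho)=1-2\bar\rho$. Apply \eqref{eq:master} and \eqref{eq:veryyoung} at the times $t\in[n/2,n]$, with $\varepsilon$ small and $K$ large and fixed, and use $N_t\le N_n$. For large $n$, this gives $\Prb{\norm{\theta_t}\le t^{-r}}\le1-\pi_0/2$ for all such $t$. Hence $U_n\ge C^{-1}n^{1-2r}$, and $r$ is arbitrarily close to $\bar\rho$.

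\emph{Upper bound.} Take $K$ from Lemma~\ref{lem:tests}. A run with index $j\ge e^K$ is tested only at ages $k\ge K$. By Lemma~\ref{lem:tests}(c), given the past, it passes all tests up to age $n$ with probability at least $C^{-1}n^{-h(r)-\varepsilon}$. In that case no further run begins before time $n$. Hence $\E{N_n}\le Cn^{h(r)+\varepsilon}$.

A run begun before time $n$ has index $j<n$, so its first test occurs by age $2+2\log n$. After that, it reaches the ages in $(k,2k]$, for $k$ a power of two, only on the event $\mathcal P_k$. By Lemma~\ref{lem:tests}(b), its conditional expected contribution to $\sum_{t\le n}\norm{\theta_t}^2$ is at most
\[
C(1+\log n)+C\sum_{i:\,2^i\le n}2^{i(1-2r-h(r)+\varepsilon)}\le Cn^{(1-2r-h(r))_++\varepsilon}.
\]
Multiplying by $\E{N_n}$ gives $U_n\le Cn^{\max\{h(r),1-2r\}+2\varepsilon}$, and $\varepsilon$ is arbitrary.
\end{proof}

\begin{thebibliography}{99}

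\bibitem[Armstrong and Zeitouni(2016)]{armstrong2016}
S.~N. Armstrong and O.~Zeitouni. Local asymptotics for controlled martingales. \emph{Annals of Applied Probability}, 26, 2016.

\bibitem[Bakhtin and Chen(2021)]{bakhtin2021}
Y.~Bakhtin and H.-B. Chen. Long exit times near a repelling equilibrium. \emph{Annals of Applied Probability}, 31(2):594--624, 2021.

\bibitem[Carmon and Hinder(2022)]{carmon2022}
Y.~Carmon and O.~Hinder. Making SGD parameter-free. arXiv:2205.02160, 2022.

\bibitem[Chen et~al.(2020)]{chen2020}
S.~Chen, A.~M. Devraj, A.~Bu\v{s}i\'c, and S.~Meyn. Explicit mean-square error bounds for Monte-Carlo and linear stochastic approximation. arXiv:2002.02584, 2020.

\bibitem[Chung(1954)]{chung1954}
K.~L. Chung. On a stochastic approximation method. \emph{Annals of Mathematical Statistics}, 25, 1954.

\bibitem[Elhishi et~al.(2026)]{elhishi2026}
A.~Elhishi, C.~Roux, and A.~d'Aspremont. Restart and adaptive acceleration in stochastic gradient methods. arXiv:2606.21354, 2026.

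\bibitem[Evans et~al.(2020)]{evans2020}
M.~R. Evans, S.~N. Majumdar, and G.~Schehr. Stochastic resetting and applications. \emph{Journal of Physics A}, 53:193001, 2020.

\bibitem[Fabian(1968)]{fabian1968}
V.~Fabian. On asymptotic normality in stochastic approximation. \emph{Annals of Mathematical Statistics}, 39, 1968.

\bibitem[Hall and Heyde(1980)]{hall1980}
P.~Hall and C.~C. Heyde. \emph{Martingale Limit Theory and Its Application}. Academic Press, 1980.

\bibitem[Hazan and Kale(2014)]{hazan2014}
E.~Hazan and S.~Kale. Beyond the regret minimization barrier: optimal algorithms for stochastic strongly-convex optimization. \emph{Journal of Machine Learning Research}, 15, 2014.

\bibitem[Jamieson and Talwalkar(2016)]{jamieson2016}
K.~Jamieson and A.~Talwalkar. Non-stochastic best arm identification and hyperparameter optimization. In \emph{AISTATS}, 2016.

\bibitem[Katok and Hasselblatt(1995)]{katok1995}
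A.~Katok and B.~Hasselblatt. \emph{Introduction to the Modern Theory of Dynamical Systems}. Cambridge University Press, 1995.

\bibitem[Kesten(1958)]{kesten1958}
H.~Kesten. Accelerated stochastic approximation. \emph{Annals of Mathematical Statistics}, 29, 1958.

\bibitem[Loshchilov and Hutter(2016)]{loshchilov2016}
I.~Loshchilov and F.~Hutter. SGDR: stochastic gradient descent with warm restarts. arXiv:1608.03983, 2016.

\bibitem[Luby et~al.(1993)]{luby1993}
M.~Luby, A.~Sinclair, and D.~Zuckerman. Optimal speedup of Las Vegas algorithms. \emph{Information Processing Letters}, 47, 1993.

\bibitem[Mikami(1995)]{mikami1995}
T.~Mikami. Large deviations for the first exit time on small random perturbations of dynamical systems with a hyperbolic equilibrium point. \emph{Hokkaido Mathematical Journal}, 24, 1995.

\bibitem[Nemirovski et~al.(2009)]{nemirovski2009}
A.~Nemirovski, A.~Juditsky, G.~Lan, and A.~Shapiro. Robust stochastic approximation approach to stochastic programming. \emph{SIAM Journal on Optimization}, 19, 2009.

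\bibitem[Patel(2017)]{patel2017}
V.~Patel. On SGD's failure in practice: characterizing and overcoming stalling. arXiv:1702.00317, 2017.

\bibitem[Pesme et~al.(2020)]{pesme2020}
S.~Pesme, A.~Dieuleveut, and N.~Flammarion. On convergence-diagnostic based step sizes for stochastic gradient descent. In \emph{ICML}, 2020. arXiv:2007.00534.

\bibitem[Pflug(1983)]{pflug1983}
G.~Ch. Pflug. On the determination of the step size in stochastic quasigradient methods. Technical report, IIASA, 1983.

\bibitem[Polyak and Juditsky(1992)]{polyak1992}
B.~T. Polyak and A.~B. Juditsky. Acceleration of stochastic approximation by averaging. \emph{SIAM Journal on Control and Optimization}, 30, 1992.

\bibitem[Robbins and Monro(1951)]{robbins1951}
H.~Robbins and S.~Monro. A stochastic approximation method. \emph{Annals of Mathematical Statistics}, 22, 1951.

\bibitem[Ruppert(1988)]{ruppert1988}
D.~Ruppert. Efficient estimations from a slowly convergent Robbins--Monro process. Technical report, Cornell University, 1988.

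\end{thebibliography}

\end{document}
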